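# The eigenvalue region of algebraic additive Schwarz methods for M-matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine which complex numbers are eigenvalues of a one-level additive Schwarz operator with exact local solves, when the coefficient matrix is a nonsingular $M$-matrix and the subdomains can be colored with $\tilde q\ge2$ colors. They are $\tilde q$ and the numbers $\sum_{k=1}^{\tilde q-1}(1-\zeta^k)$ with $|\zeta|<1$. Hence the exact damping threshold for this class is $\frac23\big(\frac1{\tilde q-1}+\frac1{\tilde q}\big)$. When the measure of overlap is also bounded by $q\le\tilde q$, we find the threshold exactly if $q=\tilde q$, if $\tilde q-q$ divides $\tilde q$, or if $\tilde q\ge2q$, and within ten percent otherwise. We also treat the two-level hybrid methods for $M$-matrices whose coarse problem is a principal submatrix. For hybrid I the known damping bound $1/2$ improves to the sharp value $2-\sqrt2$. For hybrid II the known bound $1/q$ is sharp for every $q\ge2$.

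*Mathematics Subject Classification:* 65F10, 65N55, 15A18, 15B48

## 1. Introduction

Let a linear system

$$Ax=b \tag{1}$$

of order $n$ be given, together with sets $S_1,\dots,S_p$ whose union is $S=\{1,\dots,n\}$. Let $R_i$ consist of the rows of the identity indexed by $S_i$, and put

$$A_i=R_iAR_i^T,\qquad P_i=R_i^TA_i^{-1}R_iA,\qquad Q_i=I-P_i .$$

The damped additive Schwarz method for (1) has the iteration matrix

$$T_\theta=I-\theta P,\qquad P=\sum_{i=1}^pP_i,\qquad \theta>0. \tag{2}$$

We ask how large $\theta$ may be if all that is known about $A$ is that it is a nonsingular $M$-matrix.

Benzi, Frommer, Nabben and Szyld [1] developed parallel algebraic theories for $M$-matrices and for symmetric positive definite (s.p.d.) matrices, using two parameters. The *measure of overlap* $q$ is the largest number of sets containing one index. The *number of colors* $\tilde q\ge q$ is the least number of classes into which the sets can be divided so that sets of the same class are disjoint and not coupled by $A$. In [1], the first parameter governs the $M$-matrix case and the second the s.p.d. case.

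For $M$-matrices the hypothesis is $\theta\le1/q$. It goes back to Frommer and Szyld [8] and ensures that $T_\theta$ is nonnegative. Later algebraic treatments [4], [5], [12] work within the same range. For s.p.d. matrices the spectrum of $P$ lies in $(0,\tilde q]$, so that every $\theta<2/\tilde q$ gives convergence; see [10, Ch. 11], [13]. Thus for the usual overlapping strips or boxes, where $q=\tilde q$, the two guarantees differ by a factor of two.

For two subdomains, the spectrum of $P$ is well understood through its relation to the multiplicative method [3], [7], and we claim no novelty for two colors. Schwarz preconditioners for structured sequences of matrices have recently been analyzed asymptotically in [9]. We know of no earlier determination of the possible spectra, or of the damping threshold, for general $M$-matrices and three or more colors.

We show that the number of colors matters for $M$-matrices too. The counterpart of the interval $(0,\tilde q]$ is exactly

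$$\Big\{\sum_{k=1}^{\tilde q-1}(1-\zeta^k):\ |\zeta|<1\Big\}\cup\{\tilde q\};$$

see Theorem 3.4. The damping thresholds stated in the Summary follow in Sect. 4. For three and four colors they are $5/9$ and $7/18$, where the earlier theory guarantees $1/3$ and $1/4$. If each subdomain has its own positive damping parameter, the iteration converges whenever the parameters add up to at most $4/3$, and this constant is best possible. In Sect. 5 we show that the larger parameters accelerate all sufficiently slow problems. Section 6 settles the damping for the two hybrid methods of [1, Sect. 7]. For hybrid I, it is observed in [1, Example 7.5] that $\theta\le1/2$ is not necessary for one particular matrix. We show that $\theta\le2-\sqrt2$ suffices for all nonsingular $M$-matrices, and that no larger constant does.

Our question resembles the one answered by Karpelevich [11] for stochastic matrices, with the number of colors bounded instead of the order. The idea of locating eigenvalues through invariant convex sets goes back in that setting to Dmitriev and Dynkin [6]. Our convex sets lie in $\mathbb C^p$. At each index we collect the values of all $p$ local solutions and bound the sum over every subfamily by a chord of a circle. Ptolemy's identity then yields a maximum principle, which replaces the nonnegativity of $T_\theta$.

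## 2. Auxiliary results

Inequalities and absolute values of matrices are entrywise, and $\rho$ denotes the spectral radius. For $w>0$ we write $\|x\|_w=\max_s|x_s|/w_s$. Standard facts on nonnegative matrices are taken from [2].

We call a complex matrix an *$H$-matrix* if $A=D(I-K)$, where $D=\operatorname{diag}(A)$ is nonsingular and $\rho(|K|)<1$. The last condition holds if and only if $|K|w<w$ for some $w>0$. The nonsingular $M$-matrices are those for which $D$ has positive diagonal and $K\ge O$. Row scaling does not change $P_i$, so we may assume $A=I-K$. A diagonal similarity applied to $A$ acts on every $P_i$ in the same way. Empty sets $S_i$ are allowed, with $P_i=O$.

The first lemma collects known facts; cf. [1], [8].

**Lemma 2.1.** *Let $A=I-K$ with $|K|w<w$, $w>0$. Then $u=Q_ix$ satisfies*

$$u_s=x_s\quad(s\notin S_i),\qquad u_s=(Ku)_s\quad(s\in S_i). \tag{3}$$

*Moreover $\|Q_i\|_w\le1$, and $\|T_\theta\|_w<1$ for $0<\theta\le1/q$. If $K\ge O$, then $Q_i\ge O$.*

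*Proof.* The vector $P_ix$ is supported in $S_i$, and $R_iAQ_i=O$. This gives (3). Choose $\tau<1$ with $|K|w\le\tau w$. Then $|u_s|\le\tau\|u\|_ww_s$ on $S_i$, and hence $\|u\|_w\le\|x\|_w$. If $s$ lies in $q_s$ of the sets, then $1\le q_s\le q$ and

$$(T_\theta x)_s=(1-\theta q_s)x_s+\theta\sum_{i:\,s\in S_i}(Q_ix)_s .$$

So $\|T_\theta\|_w\le1-\theta(1-\tau)$. The last assertion follows from (3) and $A_i^{-1}\ge O$. ∎

From now on $q$ and $\tilde q$ are upper bounds. For integers $1\le q\le\tilde q$ with $\tilde q\ge2$, a decomposition is *of type $(q,\tilde q)$* if each index lies in at most $q$ sets and $\tilde q$ colors suffice. The principal submatrix of $A$ on the union of one color class is block diagonal. Therefore the sum of the $P_i$ in that class is the projection belonging to the union. By *merging the colors* in this way we may assume $p=\tilde q$ without changing $P$.

Next we introduce the regions that contain the spectra. For real $\sigma>1$ and $|\varphi|\le\pi/\sigma$, put

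$$[t]=\frac{\sin t\varphi}{\sin\varphi},\qquad 0\le t\le\sigma,$$

with $[t]=t$ if $\varphi=0$. This function of $t$ is concave, is positive on $(0,\sigma)$, and has $[0]=0$ and $[1]=1$. Define

$$\Lambda_\sigma=\big\{re^{\mathrm i(\sigma-1)\varphi}:\ |\varphi|<\pi/\sigma,\ 0<r<[\sigma]\big\}.$$

This is a bounded open set that meets the real axis in $(0,\sigma)$. Its boundary consists of the points

$$\lambda=e^{\mathrm i(\sigma-1)\varphi}[\sigma],\qquad|\varphi|\le\pi/\sigma. \tag{4}$$

The following inequality is the basis of the maximum principle.

**Lemma 2.2.** *Let $\lambda$ be given by (4), and let $1\le m<\sigma$. Then $\lambda\ne m$, and for $0\le r\le m$ and $0\le k\le\sigma-m$,*

$$|\lambda-m+r|\,[k]+r\,[\sigma-m-k]\le|\lambda-m|\,[k+r]. \tag{5}$$

*Proof.* By conjugation we may take $\varphi\ge0$. Let first $\varphi>0$. Since $t\cot t$ decreases on $(0,\pi)$, we have $\cot\varphi\ge m\cot m\varphi$. Hence

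$$|\lambda-m|\ge\operatorname{Re}\big(e^{-\mathrm i\sigma\varphi}(\lambda-m)\big)=\sin\sigma\varphi\,\cot\varphi-m\cos\sigma\varphi\ge m\,\frac{[\sigma-m]}{[m]}>0 .$$

The resulting lower bound also holds for $\varphi=0$. Concavity gives $[m]\le m$. Writing products of sines as differences of cosines, one obtains Ptolemy's identity

$$[\sigma][k]+[m][\sigma-m-k]=[\sigma-m][k+m].$$

As $|\lambda|=[\sigma]$, these three facts give

$$|\lambda|[k]+m[\sigma-m-k]\le\frac m{[m]}\,[\sigma-m][k+m]\le|\lambda-m|\,[k+m].$$

This is (5) for $r=m$. For $r=0$, (5) is an equality. The left side of (5) is convex in $r$ and the right side is concave, so (5) holds in between. ∎

To pass from $\Lambda_\sigma$ to damping parameters we need a disk that contains it. Put

$$c(\sigma)=\frac{\sigma(\sigma+1)}{4\sigma-2}\quad(\sigma\ge2),\qquad c(\sigma)=1\quad(1\le\sigma\le2).$$

We shall use the identity

$$|z-c|^2=(1-c)|z|^2+c\,|z-1|^2+c(c-1),\qquad z\in\mathbb C,\ c\in\mathbb R. \tag{6}$$

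**Lemma 2.3.** *Let $\sigma\ge2$ and $\lambda\in\Lambda_\sigma$. Then $|\lambda-c(\sigma)|<\sigma-c(\sigma)$. Consequently $|1-t(\sigma-\lambda)|<1$ for*

$$0<t\le\frac1{\sigma-c(\sigma)}=\frac{4\sigma-2}{3\sigma(\sigma-1)} .$$

*Proof.* Write $c=c(\sigma)$. Since $\Lambda_\sigma$ is open and bounded, it is enough to prove $|\lambda-c|\le\sigma-c$ at the boundary points (4). There $|\lambda|=[\sigma]$ and $\lambda-1=e^{\mathrm i\sigma\varphi}[\sigma-1]$. By (6), applied to $\lambda$ and to $\sigma$, we must show that

$$(\sigma-1)^2-[\sigma-1]^2\ \ge\ \frac{c-1}{c}\,\big(\sigma^2-[\sigma]^2\big). \tag{7}$$

The function

$$g(t)=\frac{\sin^2\sqrt t}{t}=\prod_{j\ge1}\Big(1-\frac t{j^2\pi^2}\Big)^2$$

is convex on $[0,\pi^2]$, because products of nonnegative, nonincreasing convex functions again have these three properties. Also $g(k^2\varphi^2)/g(\varphi^2)=[k]^2/k^2$. With $\beta=\sigma(\sigma-2)/(\sigma^2-1)\in[0,1)$ we have $(\sigma-1)^2=(1-\beta)+\beta\sigma^2$. Convexity therefore gives

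$$\frac{[\sigma-1]^2}{(\sigma-1)^2}\le1-\beta+\beta\,\frac{[\sigma]^2}{\sigma^2}.$$

This is (7), since $\beta(\sigma-1)^2/\sigma^2=(c-1)/c$. Finally, for $\lambda\in\Lambda_\sigma$ and $t$ as stated,

$$|1-t(\sigma-\lambda)|\le1-t(\sigma-c)+t|\lambda-c|<1 .\qquad∎$$

**Lemma 2.4.** *Let $m\ge2$ be an integer and $f(\zeta)=1+\zeta+\dots+\zeta^{m-1}$. Every point of $\Lambda_m$ equals $f(\zeta)$ for some $|\zeta|<1$.*

*Proof.* We have $f(e^{2\mathrm i\varphi})=e^{\mathrm i(m-1)\varphi}\sin m\varphi/\sin\varphi$. Differentiating the argument shows that $\operatorname{Re}(\zeta f'(\zeta)/f(\zeta))=(m-1)/2$ whenever $|\zeta|=1$ and $f(\zeta)\ne0$.

Fix $|\varphi|<\pi/m$, and consider the equation $f(\zeta)=rf(e^{2\mathrm i\varphi})$ for $r>0$. Any root on the unit circle is simple, and at such a root

$$\frac{d}{dr}\log|\zeta|=\frac1r\operatorname{Re}\frac{f(\zeta)}{\zeta f'(\zeta)}>0 .$$

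Let $h(r)$ be the least modulus of a root, a continuous function of $r$. Since $e^{2\mathrm i\varphi}$ is a root for $r=1$, we have $h<1$ immediately to the left of $1$.

Suppose that $h\ge1$ somewhere in $(0,1)$, and let $r_0$ be the largest such point. At $r_0$ all roots have modulus at least one, and those of modulus one move outward as $r$ increases. So $h>1$ immediately to the right of $r_0$, a contradiction. Thus $h<1$ on $(0,1)$. ∎

## 3. Eigenvalues of the one-level operator

Let $p\ge2$, and attach a weight $\omega_i>0$ to each set. Let

$$m_s=\sum_{i:\,s\notin S_i}\omega_i$$

be the total weight of the sets that miss $s$. We assume that

$$m_s=0\quad\text{or}\quad m_s\ge1\qquad\text{for each }s\in S. \tag{8}$$

Put $N=\sum_i\omega_iQ_i$, and let $N_F$ be its principal submatrix on $F=\{s:m_s>0\}$. An index outside $F$ belongs to every $S_i$, so the corresponding column of $N$ vanishes. Hence the eigenvalues of $N$ are those of $N_F$, together with $0$ if $F\ne S$.

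We state the maximum principle in a form that also serves in Sect. 5. In the present section we need only the case where $B$ is stochastic and every $g_i$ is the vector of ones. Components of vectors that already carry a subscript are written in parentheses.

**Proposition 3.1.** *Assume (8). Let $B\ge O$ have row sums at most one. Suppose that positive vectors $g_1,\dots,g_p$ and a number $\sigma>1$ satisfy*

$$g_i(s)=1\ \ (s\notin S_i),\qquad g_i(s)=(Bg_i)(s)\ \ (s\in S_i),\qquad\sum_i\omega_ig_i(s)=\sigma\ \ (s\in S). \tag{9}$$

*If $A=I-K$ and $|K|\le\tau B$ for some $0\le\tau<1$, then all eigenvalues of $N_F$ lie in $\Lambda_\sigma$.*

*Proof.* We first show that a boundary point $\lambda$, as in (4), is not an eigenvalue. Let $N_Fx=\lambda x$, extend $x$ by zero to $S$, and put $u_i=Q_ix$. For $L\subseteq\{1,\dots,p\}$ define

$$u_L(s)=\sum_{i\in L}\omega_iu_i(s),\qquad g_L(s)=\sum_{i\in L}\omega_ig_i(s).$$

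If $L$ is a nonempty proper subset, then $0<g_L(s)<\sigma$. So there is a least $M\ge0$ such that

$$|u_L(s)|\le M\,[g_L(s)]\qquad\text{for all $s$ and all proper subsets $L$.} \tag{10}$$

We shall prove (10) with $\tau M$ in place of $M$.

Fix $s$, and let $J=\{i:s\in S_i\}$, which is nonempty. Consider first a proper subset $L$ of $\{1,\dots,p\}$ with $L\subseteq J$. By (3), (10) and (9),

$$|u_L(s)|\le\tau M\sum_tB_{st}\,[g_L(t)]\le\tau M\Big[\sum_tB_{st}\,g_L(t)\Big]=\tau M\,[g_L(s)]. \tag{11}$$

The middle step uses concavity, $[0]=0$, and $\sum_tB_{st}\le1$. If $s\notin F$, this covers every $L$.

Now let $s\in F$ and $m=m_s$. Then $1\le m<\sigma$ by (8) and (9). For an arbitrary proper subset $L$, put

$$a=u_{L\cap J}(s),\qquad b=u_{J\setminus L}(s),\qquad k=g_{L\cap J}(s),\qquad r=\sum_{i\in L\setminus J}\omega_i .$$

Then $g_{J\setminus L}(s)=\sigma-m-k$ and $g_L(s)=k+r$. By (11),

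$$|a|\le\tau M[k],\qquad|b|\le\tau M[\sigma-m-k].$$

Since $u_i(s)=x_s$ for $i\notin J$, the eigenvalue equation at $s$ reads $(\lambda-m)x_s=a+b$. Therefore

$$u_L(s)=a+rx_s=\frac{(\lambda-m+r)\,a+r\,b}{\lambda-m}.$$

Lemma 2.2 gives $|u_L(s)|\le\tau M[k+r]=\tau M[g_L(s)]$.

It follows that $M\le\tau M$, so $M=0$. Taking singletons for $L$ shows that all $u_i$ vanish. For $s\in F$ we have $x_s=u_i(s)$ for some $i$. Thus $x=0$, and $\lambda$ is not an eigenvalue.

The same argument applies to $I-tK$ for every $t\in[0,1]$. For $t=0$ we have $N_F=\operatorname{diag}(m_s)$, whose eigenvalues lie in $[1,\sigma)\subset\Lambda_\sigma$. The eigenvalues depend continuously on $t$ and never meet the boundary of $\Lambda_\sigma$. Hence they lie in $\Lambda_\sigma$ for $t=1$. ∎

**Theorem 3.2.** *Let $A$ be an $H$-matrix, assume (8), and let $\sigma=\sum_i\omega_i>1$. Then all eigenvalues of $N_F$ lie in $\Lambda_\sigma$.*

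*Proof.* After a diagonal similarity, the row sums of $|K|$ are at most some $\tau\in(0,1)$. Increase the entries of $|K|/\tau$ to obtain a stochastic matrix $B$. Apply Proposition 3.1 with every $g_i$ equal to the vector of ones. ∎

The next construction provides the converse.

**Example 3.3.** Let $p>d\ge1$ be integers, and let $|\zeta|<1$. There is a real matrix $C\ge O$ with $\rho(C)<1$ and a vector $v\ne0$ with $Cv=\zeta v$. Indeed, for large $\ell$ the point $\zeta$ is interior to the convex hull of the $\ell$th roots of unity. So $\zeta=\sum_j\alpha_je^{2\pi\mathrm ij/\ell}$ with $\alpha_j\ge0$ and $\sum_j\alpha_j<1$. Take $C=\sum_j\alpha_jZ^j$, where $Z$ is the cyclic shift of order $\ell$.

On vectors with $p$ blocks, indexed modulo $p$, define

$$(Ax)_j=x_j-Cx_{j-d}.$$

This is a nonsingular $M$-matrix with unit diagonal. Let $S_i$ consist of all blocks except $i,i+1,\dots,i+d-1$. Every index lies in exactly $p-d$ sets, so the decomposition is of type $(p-d,p)$.

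For $x=(v,\dots,v)$, equation (3) gives $(Q_ix)_{i+h}=\zeta^{\lfloor h/d\rfloor}v$ for $0\le h<p$. Summing over $i$, we find that $x$ is an eigenvector of $P$ with eigenvalue

$$\mu(\zeta)=\sum_{h=0}^{p-1}\big(1-\zeta^{\lfloor h/d\rfloor}\big). \tag{12}$$

**Theorem 3.4.** *Let $\tilde q\ge2$. As $A$ ranges over the nonsingular $M$-matrices of all orders, and the decomposition over those with at most $\tilde q$ colors, the eigenvalues of $P$ form exactly the set*

$$\Big\{\sum_{k=1}^{\tilde q-1}(1-\zeta^k):\ |\zeta|<1\Big\}\cup\{\tilde q\}. \tag{13}$$

*The same set is obtained if $A$ ranges over all complex $H$-matrices.*

*Proof.* Merge the colors and take $\omega_i=1$. Then (8) holds and $P=\tilde qI-N$. Theorem 3.2 and Lemma 2.4 show that the spectrum of $P$ lies in (13). Example 3.3 with $p=\tilde q$ and $d=1$ realizes every point of the first set in (13). The value $\tilde q$ occurs when one index belongs to $\tilde q$ sets. ∎

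**Remark 3.5.** By Theorem 3.2, the *real* eigenvalues of $P$ lie in $(0,\tilde q]$, just as in the s.p.d. case. Complex eigenvalues can have larger modulus. For three colors the supremum of $|(1-\zeta)(2+\zeta)|$ is $9/\sqrt8>3$.

**Example 3.6.** A familiar problem already approaches the boundary of (13). Let $n$ be a multiple of $m\ge2$, let $0<\gamma<1$, and put

$$(Ax)_j=x_j-\gamma x_{j+1}\qquad(j \bmod n).$$

This is an upwind discretization of a periodic convection-reaction equation. Take as subdomains all windows of $m-1$ consecutive points, colored by their first index modulo $m$. Merging the colors gives the sets $S_i=\{j:j\not\equiv i \pmod m\}$, $0\le i<m$, for which

$$(Q_ix)_j=\gamma^kx_{j+k},\qquad\text{where }0\le k<m,\quad j+k\equiv i\pmod m. \tag{14}$$

The Fourier modes are eigenvectors of $P$. The eigenvalues are $\sum_{k=1}^{m-1}(1-\zeta^k)$ with $\zeta^n=\gamma^n$.

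## 4. Varying the damping parameter

Let $\theta^*(q,\tilde q)$ be the supremum of the $\theta$ for which $\rho(T_\theta)<1$ for every nonsingular $M$-matrix and every decomposition of type $(q,\tilde q)$. Put

$$q'=\min\{q,\tilde q-1\},\qquad d=\tilde q-q',\qquad\kappa=\tilde q/d>1,$$

and

$$\theta_0=\max\Big\{\frac1{q'},\ \frac23\Big(\frac1{q'}+\frac1{\tilde q}\Big)\Big\}=\frac1{d\,(\kappa-c(\kappa))}. \tag{15}$$

Note that $\theta_0>1/q$ precisely when $\tilde q<2q$.

**Theorem 4.1.** *Let $A$ be an $H$-matrix, and let the decomposition be of type $(q,\tilde q)$. Then $\rho(T_\theta)<1$ for $0<\theta<\theta_0$. This also holds for $\theta=\theta_0$, except possibly when $q=\tilde q=2$.*

*Proof.* If $\kappa<2$, then $d\ge2$. So $q'=q$ and $\theta_0=1/q$, and Lemma 2.1 applies.

Let $\kappa\ge2$. Merge the colors and take $\omega_i=1/d$. If $q<\tilde q$, every index is missed by at least $d$ sets, so (8) holds and $F=S$. If $q=\tilde q$, then $d=1$ and (8) holds again. We have

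$$T_\theta=I-\theta d\,(\kappa I-N). \tag{16}$$

By Theorem 3.2 and Lemma 2.3, for $\theta\le\theta_0$ the eigenvalues of $N_F$ give eigenvalues of $T_\theta$ of modulus less than one.

The only other possible eigenvalue is $1-\theta\tilde q$, and it requires $q=\tilde q$. In that case $\theta_0\tilde q=(4\tilde q-2)/(3\tilde q-3)$, which equals $2$ for $\tilde q=2$ and is less than $2$ otherwise. ∎

**Theorem 4.2.** *If $q=\tilde q$, if $\tilde q-q$ divides $\tilde q$, or if $\tilde q\ge2q$, then $\theta^*(q,\tilde q)=\theta_0$. In all other cases, $\theta_0\le\theta^*(q,\tilde q)<1.1\,\theta_0$.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, use Example 3.3 with $p=\tilde q$ and the present $d$. If $T_\theta$ converges for all these matrices, then by continuity $|1-\theta\mu(\zeta)|\le1$ for $|\zeta|=1$. Put $s_j=\sum_{h=0}^{\tilde q-1}\lfloor h/d\rfloor^j$ for $j=1,2$. From (12),

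$$|1-\theta\mu(e^{\mathrm it})|^2=1+\theta(\theta s_1^2-s_2)\,t^2+O(t^3).$$

Hence $\theta^*\le s_2/s_1^2$.

Write $\kappa=\ell+\nu$ with $\ell$ an integer and $0\le\nu<1$. Then

$$s_1=d\Big(\frac{\ell(\ell-1)}2+\nu\ell\Big),\qquad s_2=d\Big(\frac{\ell(\ell-1)(2\ell-1)}6+\nu\ell^2\Big).$$

For $\ell=1$ we get $s_1=s_2=q'$, so $s_2/s_1^2=\theta_0$. For $\ell\ge2$ the formulas become

$$s_1=\frac d2\,\kappa(\kappa-1)(1+\varepsilon),\qquad s_2=\frac d6\,\kappa(\kappa-1)(2\kappa-1)\big(1+(2+\beta)\varepsilon\big),$$

where

$$\varepsilon=\frac{\nu(1-\nu)}{\kappa(\kappa-1)},\qquad\beta=\frac{2\ell+1-2\nu}{2\ell-1+2\nu}.$$

Consequently

$$\frac{s_2}{s_1^2}=\theta_0\,\frac{1+(2+\beta)\varepsilon}{(1+\varepsilon)^2}\le\theta_0\,(1+\beta\varepsilon).$$

Thus $\theta^*=\theta_0$ if $\kappa<2$ or $\kappa$ is an integer. This covers the three listed cases.

It remains to show $\beta\varepsilon<1/10$. For $\ell\ge3$ we have $\varepsilon\le1/24$ and $\beta\le7/5$. For $\ell=2$ the claim is equivalent to $6-37\nu+79\nu^2-18\nu^3>0$. The left side is at least $6-37\nu+61\nu^2$, which has negative discriminant. ∎

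The first pair for which Theorem 4.2 does not give the exact value is $(q,\tilde q)=(3,5)$. For $q=\tilde q$ the bounds compare as follows.

| $q=\tilde q$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| $M$-matrix bound of [1], [8] | 1/2 | 1/3 | 1/4 | 1/8 |
| exact $M$-matrix threshold | 1 | 5/9 | 7/18 | 5/28 |
| s.p.d. threshold $2/\tilde q$ | 1 | 2/3 | 1/2 | 1/4 |

Theorem 3.2 also allows a separate parameter for each subdomain or color.

**Corollary 4.3.** *Let $A$ be an $H$-matrix, and let $\theta_1,\dots,\theta_p>0$ satisfy $\sum_i\theta_i\le4/3$. Then $\rho(I-\sum_i\theta_iP_i)<1$. No larger constant has this property for all $p$, even for $M$-matrices and equal parameters.*

*Proof.* The case $p=1$ is trivial. Otherwise put $t=\min_i\theta_i$ and $\omega_i=\theta_i/t$. Then (8) holds, $\sigma=\sum_i\omega_i\ge2$, and the iteration matrix is $I-t(\sigma I-N)$. Since

$$t\sigma\le\frac43<\frac{4\sigma-2}{3(\sigma-1)},$$

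Theorem 3.2 and Lemma 2.3 handle the eigenvalues of $N_F$. The remaining possible eigenvalue $1-t\sigma$ lies in $[-1/3,1)$. Optimality follows from $p\,\theta^*(p,p)\to4/3$. ∎

**Remark 4.4.** For $q<\tilde q$, the improvement over $1/q$ does not extend to the inexact solves of [1, Sect. 4]. In Example 3.3 with $p=\tilde q$ and $d=\tilde q-q$, replace each $A_i$ by its diagonal $I\ge A_i$. The iteration matrix becomes $I-\theta qA$, which has the eigenvalue $1-\theta q(1-\zeta)$. If $\theta>1/q$, this is less than $-1$ for real $\zeta$ close to $-1$.

## 5. The rate of convergence

For an $M$-matrix and $\theta\le1/q$, the matrix $T_\theta$ is nonnegative. Hence $\rho(T_\theta)=1-\theta\mu_1$, where $\mu_1>0$ is the smallest real eigenvalue of $P$. We now show that this formula persists almost up to $\theta_0$ when $\mu_1$ is small. The proof uses a Perron vector $h$ with $Ah\ge0$, a device taken from [1, Lemma 2.8].

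**Theorem 5.1.** *Let $A$ be a nonsingular $M$-matrix. Let the decomposition be of type $(q,\tilde q)$, and assume that no single color covers $S$. Suppose that*

$$\frac1\theta\ge\frac1{\theta_0}+\frac{\mu_1}4 . \tag{17}$$

*If no index lies in $\tilde q$ of the sets, then $\rho(T_\theta)=1-\theta\mu_1$. Otherwise $\rho(T_\theta)=\max\{1-\theta\mu_1,\ \theta\tilde q-1\}$.*

*Proof.* Merge the colors and take $\omega_i=1/d$, so that (8) and (16) hold. The set $F$ is nonempty, $N\ge O$, and $N_F\ge I$. Put $\sigma=\rho(N)=\rho(N_F)$. Then $\mu_1=d(\kappa-\sigma)$ and $1\le\sigma<\kappa$. We claim that every eigenvalue $\lambda$ of $N_F$ satisfies

$$|\lambda-c(\sigma)|\le\sigma-c(\sigma). \tag{18}$$

If $\sigma\le2$, this holds because the nonnegative matrix $N_F-I$ has spectral radius $\sigma-1$.

Let $\sigma>2$. Add a small $\varepsilon>0$ to every entry of $K$ to obtain $B>O$ with $\rho(B)<1$. Then $K\le\tau B$ for some $\tau<1$. Let $Q_i^\varepsilon$ and $N_\varepsilon$ be the matrices belonging to $A_\varepsilon=I-B$, and let $\sigma_\varepsilon=\rho(N_\varepsilon)$. For small $\varepsilon$ we have $\sigma_\varepsilon>2$.

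The matrix $A_\varepsilon Q_i^\varepsilon A_\varepsilon^{-1}$ is the transpose of the matrix $Q_i$ belonging to the $M$-matrix $A_\varepsilon^T$, so it is nonnegative. Thus $A_\varepsilon N_\varepsilon A_\varepsilon^{-1}$ has an eigenvector $y\ge0$ for $\sigma_\varepsilon$. Since $A_\varepsilon^{-1}>O$, the vector $h=A_\varepsilon^{-1}y$ satisfies

$$h>0,\qquad Bh\le h,\qquad N_\varepsilon h=\sigma_\varepsilon h .$$

After a diagonal similarity, $h$ is the vector of ones. Put $g_i=Q_i^\varepsilon h\ge0$. These vectors satisfy (9) with $\sigma_\varepsilon$ in place of $\sigma$. They are positive, because $S_i\ne S$ and $B>O$. By Proposition 3.1, $\lambda\in\Lambda_{\sigma_\varepsilon}$. Applying Lemma 2.3 and letting $\varepsilon\to0$ proves (18).

By (16), $T_\theta=\theta d\,(N-c_0I)$ with $c_0=\kappa-1/(\theta d)$. The function $c$ is continuous, is constant on $[1,2]$, and has $c'(t)=\frac14-\frac34(2t-1)^{-2}<\frac14$ for $t>2$. So (15) and (17) give

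$$c_0\le c(\kappa)-\frac{\kappa-\sigma}4\le c(\sigma).$$

Together with (18) this yields $|\lambda-c_0|\le\sigma-c_0$, with equality for $\lambda=\sigma$. The eigenvalues of $N_F$ therefore contribute exactly $\theta d(\sigma-c_0)=1-\theta\mu_1$ to the spectral radius.

If $F\ne S$, there is the further eigenvalue $1-\theta\tilde q\le1-\theta\mu_1$, and the second formula follows. ∎

For $\theta\le1/q$, the gap $1-\rho(T_\theta)$ is at most $\mu_1/q$. Theorem 5.1 allows a gap of $(1-o(1))\theta_0\mu_1$ as $\mu_1\to0$, uniformly over the $M$-matrices and the decompositions of a fixed type. For $q=\tilde q=3,4,8$ the limiting gains are $5/3$, $14/9$ and $10/7$.

## 6. Two-level schemes

As in [1, Sect. 7], the coarse problem is the principal submatrix of $A$ on a further set $S_0\subseteq S$, with associated matrices $P_0$ and $Q_0$. All solves are exact. Let $T=Q_p\cdots Q_1$ be the multiplicative Schwarz iteration matrix. The hybrid I and hybrid II methods have the iteration matrices

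$$H^{\rm I}_\theta=I-\theta(P_0+I-T),\qquad H^{\rm II}_\theta=Q_0T_\theta .$$

For nonsingular $M$-matrices, they converge if $\theta\le1/2$ and $\theta\le1/q$, respectively [1, Theorems 7.3 and 7.6]. We use one further result, [1, Theorem 3.5]: if $A$ is a nonsingular $M$-matrix, $w>0$ and $Aw>0$, then $\|T\|_w<1$.

**Theorem 6.1.** *Let $A$ be a nonsingular $M$-matrix. Then $\rho(H^{\rm I}_\theta)<1$ for $0<\theta\le2-\sqrt2$. For each $\theta>2-\sqrt2$ there are a nonsingular $M$-matrix of order six, two subdomains and a coarse set for which $\rho(H^{\rm I}_\theta)>1$.*

*Proof.* The eigenvalues of $H^{\rm I}_\theta$ are $1-\theta(2-z)$, where $z$ is an eigenvalue of $Q_0+T$. Put $c=1-1/\sqrt2$, so that $1/(2-c)=2-\sqrt2$. As at the end of the proof of Lemma 2.3, it suffices to show that $|z-c|<2-c$.

Let $s=|z-1|$. The claim is clear if $s<1$ or $z=0$. Otherwise, since $Q_0^2=Q_0$, an eigenvector satisfies

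$$x=(zI-Q_0)^{-1}Tx=\frac1z\Big(I+\frac{Q_0}{z-1}\Big)Tx .$$

Choose $w>0$ with $Aw>0$. From $\|Q_0\|_w\le1$ and $\|T\|_w<1$ we get $|z|<1+1/s$. As $|z|\ge s-1$, it follows that $1\le s<1+\sqrt2$. By (6),

$$|z-c|^2<(1-c)\Big(1+\frac1s\Big)^2+cs^2+c(c-1).$$

The right side is convex in $s$. At $s=1$ and at $s=1+\sqrt2$ it equals $(2-c)^2$, as one sees from (6) with $z=2$ and $z=-\sqrt2$. This proves convergence.

For the converse, take the matrix of Example 3.6 with $m=3$ and $n=6$. Use $S_1,S_2$ as subdomains and $S_0$ as the coarse set. By (14), the $Q_i$ have limits as $\gamma\to1$. In the limit, $Q_0+Q_2Q_1$ preserves the space of vectors with $x_{j+3}=-x_j$ and acts there by

$$(x_1,x_2,x_3)\mapsto(x_3-x_1,\ x_3-x_1,\ x_3+x_1).$$

The vector $(1,1,1-\sqrt2)$ is an eigenvector with eigenvalue $-\sqrt2$. So the limit of $H^{\rm I}_\theta$ has the eigenvalue $1-\theta(2+\sqrt2)$, which is less than $-1$ if $\theta>2-\sqrt2$. By continuity, $\rho(H^{\rm I}_\theta)>1$ for $\gamma<1$ close to one. ∎

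For hybrid II, no bound on the number of colors enlarges the admissible range.

**Theorem 6.2.** *Let $q\ge2$ and $\theta>1/q$. There are a nonsingular $M$-matrix of order $2q+2$, a decomposition of type $(q,q)$ and a coarse set for which $\rho(H^{\rm II}_\theta)>1$.*

*Proof.* Take the matrix of Example 3.6 with $m=q+1$ and $n=2m$. Use $S_1,\dots,S_q$ as subdomains and $S_0$ as the coarse set, and pass again to the limit $\gamma\to1$. Let $x_j=-1$ for $1\le j\le m$ and $x_j=1$ for $m<j\le2m$.

By (14), $Q_0x=x$. Also $(Q_ix)_j=-x_j$ for $1\le i\le q$ and $j\in\{m,2m\}$. Hence $(T_\theta x)_j=(1-2\theta q)x_j$ at these two indices. Since $Q_0y$ depends only on $y_m$ and $y_{2m}$, we obtain

$$H^{\rm II}_\theta x=(1-2\theta q)\,x .$$

This eigenvalue is less than $-1$. By continuity, $\rho(H^{\rm II}_\theta)>1$ for $\gamma<1$ close to one. ∎

**Remark 6.3.** For $\theta\le1/q$, the multiplicative coarse correction never increases the spectral radius [1, Theorem 7.6]. Theorems 4.1 and 6.2 show that this range is exact. For $q=\tilde q\ge2$ and every $\theta$ with $1/q<\theta<\theta_0$, the one-level method converges for all nonsingular $M$-matrices, yet adding the coarse correction can make it diverge.
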